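# Bilevel Optimization with a Smooth Lower-level Contraction: The Hypergradient Is $\tilde O(\kappa^{5/2})$-Lipschitz in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel problems whose lower-level solution is the fixed point of a contraction with constant $q$, and ask how curved this solution can be as a function of the upper-level variable. With $\kappa=(1-q)^{-1}$, implicit differentiation bounds its $j$-th derivative by $O(\kappa^{2j-1})$. We show that, for maps with at least three bounded derivatives, the correct order is $\kappa^{(3j-1)/2}$ up to logarithms, in every norm and uniformly in the dimension. In particular, the hypergradient is $O(\kappa^{5/2}\log\kappa)$-Lipschitz.

The proof uses no convexity or monotonicity. It needs only that the matrix inverted in implicit differentiation has an inverse of norm at most $\kappa$ near the fixed point. Under this condition, the worst-case second derivative is $\Theta(\kappa^{5/2}\log\kappa)$ over all norms and $\Theta(\kappa^{5/2})$ in the Euclidean norm. The logarithm also disappears for maximum-norm contractions. We deduce sharper smoothness bounds for unrolled solvers and faster rates for bilevel methods without warm-start.

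**Keywords:** bilevel optimization; contraction; implicit differentiation; hypergradient; inverse function theorem.

## 1. Introduction

We are concerned with the problem
$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\qquad\text{subject to}\qquad w(\lambda)=\Phi(w(\lambda),\lambda), \tag{1}
$$
where $\Lambda\subseteq\mathbb R^m$ is closed and convex and $\Phi(\cdot,\lambda)$ is a $q$-contraction of $\mathbb R^d$. We call the fixed-point equation the *lower-level* (LL) problem.

Grazzi, Pontil and Salzo (2023) solve (1) by projected inexact gradient descent, restarting the LL solver at every step. Their step size and complexity are governed by the Lipschitz constant $L_f$ of the hypergradient $\nabla f$, which their Lemma 3 bounds by $O(\kappa^3)$. The cube comes from the term
$$
(I-\partial_1\Phi)^{-1}\,\partial_1^2\Phi\,[w',w']
$$
in $w''$, where the inverse and each copy of $w'$ contribute a factor $\kappa$.

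This estimate uses the contraction property only at fixed points, although it is assumed everywhere. When $d=1$ the difference matters. The function $1-\partial_1\Phi$ is positive, so if its second derivative is bounded, its slope must be small wherever its value is small. Hence the inverse and $\partial_1^2\Phi$ cannot both be large.

For a general fixed-point problem there is no such positivity. The Jacobian need not be symmetric, and $\Phi$ may contract only in a norm far from the Euclidean one, as happens for Bellman operators and many equilibrium models. Moreover, a matrix can vary quickly while remaining well invertible. If $J$ is the planar rotation by $\pi/2$, then $\|(I+tNJ)^{-1}\|\le1$ for all real $t$, but the derivative of this inverse at $t=0$ has norm $N$. We therefore ask:

*Can the fixed point of a smooth contraction, in some norm and some dimension, have curvature of order $\kappa^3$?*

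*Contributions.* The answer is no, and we determine the correct exponent.

- *We prove an inverse function theorem for quadratic maps between arbitrary finite-dimensional normed spaces* (Theorem 3). A bound on the first derivative of the inverse over a ball controls all its derivatives at the center. The size of the quadratic term enters only through a logarithm.
- *We show that $\|D^jw\|=\tilde O(\kappa^{(3j-1)/2})$ in every norm* (Theorem 5). The Lipschitz constants of $\nabla f$ and $\nabla^2f$ drop from $\kappa^3$ and $\kappa^5$ to $\tilde O(\kappa^{5/2})$ and $\tilde O(\kappa^4)$.
- *We give matching examples* (Theorem 7). A scalar $\tanh$ equilibrium model attains every exponent. A second example shows that the logarithm in the bound on $w''$ is necessary under the hypothesis of Theorem 5.
- *We derive consequences for methods without warm-start* (Section 6). A composition of $t$ smooth nonexpansive maps has curvature $O(\sqrt t\log t)$ in any norm. In the deterministic unconstrained setting, an $\epsilon$-stationary point of (1) can be found with $\tilde O(\kappa^{13/4}\epsilon^{-7/8})$ evaluations.

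*Notation.* The spaces $\mathbb R^d$ and $\mathbb R^m$ carry arbitrary norms, both written $\|\cdot\|$. Products carry the maximum of the norms of their factors, and multilinear maps carry the induced norm. We write $D^j$ for total derivatives and $\partial_1,\partial_2$ for partial ones. A constant $c_j$ depends only on $j$, and a constant $C$ depends only on the parameters $p,L$ of Section 3. Both may change from line to line. The symbol $\tilde O$ hides powers of $\log\kappa$ and $\log(1/\epsilon)$.

*Organization.* Section 2 reviews earlier work and Section 3 gives the assumptions. Section 4 treats quadratic maps. Section 5 transfers the result to Problem (1) and proves sharpness. Section 6 contains the algorithmic consequences.

## 2. Comparison with Related Work

| Result | LL hypothesis | Norm | $\lVert D^2f\rVert$ | $\lVert D^3f\rVert$ |
|---|---|---|---|---|
| Ghadimi and Wang (2018) | strongly convex | Euclidean | $\kappa^3$ | – |
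| Grazzi et al. (2023) | contraction | Euclidean | $\kappa^3$ | – |
| Huang et al. (2025); Yang et al. (2023) | strongly convex | Euclidean | $\kappa^3$ | $\kappa^5$ |
| **Section 5** | bounded inverse | any | $\kappa^{5/2}\log\kappa$ | $\kappa^4\log^2\kappa$ |
| **Section 5** | bounded inverse | $\ell^\nu$, $1<\nu<\infty$ | $\kappa^{5/2}$ | $\kappa^4$ |
| **Section 5** | contraction | maximum | $\kappa^{5/2}$ | $\kappa^4$ |

Table 1: Orders of the smoothness constants. "Bounded inverse" is Assumption C below. The first two rows require two derivatives of $\Phi$ and the others require three. With only two, $\kappa^3$ is attained (Remark 8).

The closest estimates rely on positivity. The scalar argument in the introduction is the inequality of Glaeser (1963). Nesterov (2021) bounds the third derivative of a convex function in terms of its Hessian and a bound on its fourth derivative. Lemma 4.14 of the preprint arXiv:2612.10213 (2026) gives curvature bounds of this kind for monotone operators with nonsymmetric Jacobians.

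If $\Phi$ is a *Euclidean* contraction, then $I-\Phi$ is monotone, and the exponent $5/2$ can be obtained from such inequalities. We do not claim that case as our contribution. Those arguments need the symmetric part of $I-\partial_1\Phi$ to be positive semidefinite. This can fail for contractions in other norms, and it can fail under Assumption C even in the Euclidean norm. To our knowledge, no dimension-free exponent below $3$ was known in either setting.

Our proof replaces positivity by Brouwer's theorem. It also uses the partial-fraction computation behind Stieltjes' electrostatic description of the zeros of orthogonal polynomials (Szegő, 1939, Section 6.7), here with vector-valued charges at fixed positions. Our separate argument for the maximum norm adapts the telescoping of variances used for Markov decision processes by Azar et al. (2013).

Regarding complexity, Grazzi et al. (2023, Remark 18) obtain $\tilde O(\kappa^4\epsilon^{-1})$ in the deterministic case, where $\epsilon$ bounds the squared stationarity measure. For strongly convex LL problems with one more derivative, Yang et al. (2023) obtain $\tilde O(\kappa^{13/4}\epsilon^{-7/8})$. Chen et al. (2026) review these rates and prove lower bounds. The second rate relies on inner solvers of cost $\tilde O(\sqrt\kappa)$, which are unavailable for general contractions, even smooth ones (Jang and Ryu, 2026). With fixed-point iterations it becomes $\tilde O(\kappa^{15/4}\epsilon^{-7/8})$. Theorem 11 reaches the exponent $13/4$ for every smooth contraction in every norm.

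## 3. Assumptions and Preliminary Results

Fix an integer $p\ge3$ and a number $L\ge1$.

**Assumption A.** The maps $\Phi$ and $E$ are of class $C^p$ on an open set containing $\mathbb R^d\times\Lambda$. On $\mathbb R^d\times\Lambda$, their derivatives of orders $1,\dots,p$ have norm at most $L$.

**Assumption B.** On $\mathbb R^d\times\Lambda$ we have $\|\partial_1\Phi\|\le q<1$. We set $\kappa=(1-q)^{-1}$.

The main theorem needs only the following local condition, at a pair with $\bar w=\Phi(\bar w,\bar\lambda)$.

**Assumption C.** Let $\kappa\ge1$ and $r=(L\kappa)^{-1/2}$. The map $\Phi$ is of class $C^p$ near the set $U=\{(w,\bar\lambda):\|w-\bar w\|\le r\}$, and on $U$:

(i) $\|D^j\Phi\|\le L$ for $j=1,\dots,p$;

(ii) $I-\partial_1\Phi$ is invertible and $\|(I-\partial_1\Phi)^{-1}\|\le\kappa$.

Under Assumption C, $w(\cdot)$ denotes the local $C^p$ solution through $(\bar w,\bar\lambda)$ given by the implicit function theorem.

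**Remark 1.**

(i) By the Neumann series, Assumptions A and B imply Assumption C at $(w(\lambda),\lambda)$ for every $\lambda\in\Lambda$.

(ii) Consider the equilibrium model $\Phi(w,\lambda)=A\tanh(w)+\lambda$, where each row of $A$ has $\ell^1$ norm at most $q$ (see El Ghaoui et al., 2021). In the maximum norm it meets the conditions on $\Phi$ in Assumptions A and B, with $L$ depending only on $p$. The spectral norm of $A$ can be as large as $q\sqrt d$.

(iii) Assumption C also covers equations that are not contractions, such as the stationarity condition at a nondegenerate saddle point.

We first pass to the second-order Taylor model of the LL equation. Set
$$
A=\partial_1\Phi(\bar w,\bar\lambda),\quad M=I-A,\quad Q=-\partial_1^2\Phi(\bar w,\bar\lambda),\quad G(x)=Mx+\tfrac12Q(x,x). \tag{2}
$$

**Lemma 2 (Quadratic model).** *Let Assumption C hold and let $\|z\|\le r$. Then $\|DG(z)^{-1}\|\le2\kappa$. If in addition $\|\partial_1\Phi\|\le1-1/\kappa$ on $U$, then $\|A-Q(z,\cdot)\|\le1$.*

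**Proof.** Taylor's formula gives
$$
\|\partial_1\Phi(\bar w+z,\bar\lambda)-(A-Q(z,\cdot))\|\le Lr^2/2=1/(2\kappa).
$$
This proves the second claim. It also shows that $DG(z)=M+Q(z,\cdot)$ is within $1/(2\kappa)$ of a matrix whose inverse has norm at most $\kappa$. The Neumann series then gives the first claim. ∎

## 4. Inverses of Quadratic Maps

For a normed space $X$ and $n\ge2$, define
$$
\beta_n(X)=\sup_{\|x_1\|,\dots,\|x_n\|\le1}\ \frac1n\sum_{a=1}^n\Big\|\sum_{b\ne a}\frac{x_b}{a-b}\Big\|.
$$
This measures the size of the discrete Hilbert transform on $X$. It never exceeds $2\log n$, and it is at most $\pi$ for inner product norms (Lemma 13).

**Theorem 3 (Inverse of a quadratic map).** *Let $X,Y$ be real normed spaces of the same finite dimension. Let $G(x)=Mx+\frac12Q(x,x)$, where $M:X\to Y$ is linear and $Q:X\times X\to Y$ is symmetric and bilinear. Suppose that $DG(z)$ is invertible with*
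$$
\|DG(z)^{-1}\|\le K\qquad\text{whenever }\|z\|\le r.
$$
*Let $n\ge\max\{2,Kr\|Q\|\}$ be an integer and let $\beta\ge\max\{1,\beta_n(X)\}$. Then the local inverse $W$ of $G$ at the origin satisfies*
$$
\|D^jW(0)\|\le c_j\,K^j(\beta/r)^{j-1}\qquad\text{for all }j\ge1.
$$

**Proof.** Replacing $G(x)$ by $(K/r)G(rx)$, we may assume that $K=r=1$ and $\|Q\|\le n$. Fix $h\in Y$ with $\|h\|\le1$, and put $\tau=1/(2\beta)$. We construct a curve $y(t)$ such that both $y(t)$ and $G(y(t))$ have Taylor coefficients of order $\tau$, and $G(y(t))$ leaves the origin in the direction $h$.

*Step 1: a coupled system.* Let $\mathcal B$ be the closed unit ball of $X$. For $(x_1,\dots,x_n)\in\mathcal B^n$, set
$$
z_a=\tau\sum_{b\ne a}\frac{x_b}{a-b},\qquad m_a=\max\{0,\,1-\|z_a\|\}.
$$
Define $T(x)_a=m_a\,DG(z_a)^{-1}h$ if $\|z_a\|\le1$, and $T(x)_a=0$ otherwise. The map $T$ sends $\mathcal B^n$ into itself. It is continuous because $m_a$ vanishes when $\|z_a\|=1$. By Brouwer's theorem it has a fixed point, at which
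$$
Mx_a+Q(z_a,x_a)=m_ah,\qquad a=1,\dots,n. \tag{3}
$$
When $\|z_a\|>1$, both sides of (3) are zero. Moreover,
$$
\bar m:=\frac1n\sum_am_a\ \ge\ 1-\frac1n\sum_a\|z_a\|\ \ge\ 1-\tau\beta=\frac12. \tag{4}
$$

*Step 2: the curve.* For $|t|<1$, let
$$
\varphi_a(t)=\frac{t}{1-at/n},\qquad y(t)=\frac\tau n\sum_a\varphi_a(t)\,x_a,\qquad k(t)=G(y(t)).
$$
For $a\neq b$ we have $\varphi_a\varphi_b=n(\varphi_a-\varphi_b)/(a-b)$. Since $Q$ is symmetric,
$$
\sum_{a\ne b}\varphi_a\varphi_b\,Q(x_a,x_b)=2n\sum_a\varphi_a\sum_{b\ne a}\frac{Q(x_b,x_a)}{a-b}=\frac{2n}\tau\sum_a\varphi_a\,Q(z_a,x_a).
$$
Substituting this in $k=My+\frac12Q(y,y)$ and using (3), we obtain
$$
k(t)=\frac\tau n\sum_a\varphi_a(t)\,m_a\,h+\frac{\tau^2}{2n^2}\sum_a\varphi_a(t)^2\,Q(x_a,x_a).
$$
For $i\ge1$, the coefficient of $t^i$ lies in $[0,1]$ for $\varphi_a$ and in $[0,i-1]$ for $\varphi_a^2$. Since $\|Q\|\le n$ and $\tau\le1$, it follows that
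$$
k'(0)=\tau\bar mh,\qquad\|y^{(i)}(0)\|\le i!\,\tau,\qquad\|k^{(i)}(0)\|\le i\cdot i!\,\tau. \tag{5}
$$

*Step 3: induction on $j$.* For $j=1$ we have $\|DW(0)\|=\|M^{-1}\|\le1$. Let $j\ge2$ and assume the claim for all lower orders. Near $t=0$ we have $y=W\circ k$. By Lemma 12(i), the difference
$$
y^{(j)}(0)-D^jW(0)[k'(0),\dots,k'(0)]
$$
is a sum of at most $c_j$ terms $D^uW(0)[k^{(i_1)}(0),\dots,k^{(i_u)}(0)]$ with $u<j$. By (5) and the induction hypothesis, each has norm at most $c_j\beta^{u-1}\tau^u\le c_j\tau$. Hence, by (4) and (5),
$$
(\tau/2)^j\,\|D^jW(0)[h,\dots,h]\|\le c_j\tau .
$$
This holds for every $h$ in the unit ball, so Lemma 12(ii) gives $\|D^jW(0)\|\le c_j\beta^{j-1}$. ∎

The symmetry of $Q$ is essential in Step 2. It distinguishes Jacobians from arbitrary matrix families, such as the rotation example in the introduction.

For maximum-norm contractions, a different argument avoids the factor $\beta$.

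**Theorem 4 (Maximum norm).** *Equip $\mathbb R^d$ with the maximum norm, and let $G(x)=(I-A)x+\frac12Q(x,x)$ with $Q$ symmetric and bilinear. Suppose that $\|A\|\le1-1/\kappa$ and that $\|A-Q(z,\cdot)\|\le1$ whenever $\|z\|\le r$. Then the local inverse satisfies $\|D^jW(0)\|\le c_j\kappa^jr^{1-j}$ for all $j\ge1$.*

The proof is in Appendix A.1.

## 5. Smoothness of the Bilevel Problem

**Theorem 5 (Derivatives of the fixed point).** *Let Assumption C hold and put $\gamma=1+\log\kappa$. Then*
$$
\|D^jw(\bar\lambda)\|\le C\,\gamma^{j-1}\kappa^{(3j-1)/2},\qquad j=1,\dots,p.
$$
*The same bound holds with $\gamma=1$ in each of the following cases.*

(a) *The norm on $\mathbb R^d$ comes from an inner product.*

(b) *It is the $\ell^\nu$ norm with $1<\nu<\infty$. Here $C$ also depends on $\nu$.*

(c) *It is the maximum norm, and $\|\partial_1\Phi\|\le1-1/\kappa$ on $U$.*

**Proof.** Let $W$ be the local inverse of the map $G$ in (2). By Lemma 2, Theorem 3 applies with $K=2\kappa$ and $n=\lceil2\sqrt{L\kappa}\rceil$. By Lemma 13 we may take $\beta\le C\gamma$, both in general and in cases (a) and (b). In case (c) we use Theorem 4 instead. In all cases,
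$$
\|D^jW(0)\|\le C\gamma^{j-1}\kappa^{(3j-1)/2},\qquad j=1,\dots,p. \tag{6}
$$

It remains to restore the terms omitted from the model. Define
$$
R(x,h)=\Phi(\bar w+x,\bar\lambda+h)-\bar w-Ax+\tfrac12Q(x,x).
$$
For $x(h)=w(\bar\lambda+h)-\bar w$, the LL equation reads $G(x(h))=R(x(h),h)$. Thus $x(h)=W(R(x(h),h))$ for small $h$. With $\sigma=\kappa^{-1/2}$, rescale by
$$
\xi(\eta)=\frac{x(\sigma^3\eta)}\sigma,\qquad\tilde W(k)=\frac{W(\sigma^3k)}\sigma,\qquad\tilde R(\xi,\eta)=\frac{R(\sigma\xi,\sigma^3\eta)}{\sigma^3}.
$$
Then $\xi=\tilde W\circ k$, where $k(\eta)=\tilde R(\xi(\eta),\eta)$. By (6), $\|D^j\tilde W(0)\|\le C\gamma^{j-1}$.

Consider the partial derivative of $\tilde R$ at the origin of order $a$ in $\xi$ and $b$ in $\eta$, with $a+b\le p$. It vanishes if $b=0$ and $a\le2$. Otherwise its norm is at most $L\sigma^{a+3b-3}\le L$.

We prove by induction on $j$ that $D^jk(0)$ and $D^j\xi(0)$ have norm at most $C\gamma^{j-1}$. Expand $D^jk(0)$ by Lemma 12(i). Since $\partial_1\tilde R(0,0)=0$, only derivatives of $\xi$ of order below $j$ occur, which gives the bound for $k$. In the expansion of $D^j\xi(0)$, a term containing $D^u\tilde W(0)$ then has norm at most $C\gamma^{u-1}\gamma^{j-u}$, which gives the bound for $\xi$.

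Finally, $D^jw(\bar\lambda)=\sigma^{1-3j}D^j\xi(0)$. ∎

From now on, $\gamma$ is as in Theorem 5. For any $w\in\mathbb R^d$, let
$$
\bar\nabla f(w,\lambda)=\nabla_2E+\partial_2\Phi^\top(I-\partial_1\Phi^\top)^{-1}\nabla_1E,
$$
with all derivatives taken at $(w,\lambda)$. This is the hypergradient formula evaluated at an approximate LL solution. Gradients are measured in the dual norm.

**Corollary 6 (Smoothness and hypergradient error).** *Let Assumptions A and B hold. For all $\lambda\in\Lambda$ and $w\in\mathbb R^d$:*

(i) $\|D^jf(\lambda)\|\le C\gamma^{j-1}\kappa^{(3j-1)/2}$ *for $j=1,\dots,p$. In particular, $\nabla f$ is Lipschitz with constant $L_f=C\gamma\kappa^{5/2}$.*

(ii) $\|\bar\nabla f(w,\lambda)-\nabla f(\lambda)\|\le C\gamma\kappa^{5/2}\,\|w-\Phi(w,\lambda)\|$.

**Proof.** (i) Expand $D^jf$ by Lemma 12(i). By Theorem 5, a term containing $D^uE$ has norm at most $C\gamma^{j-u}\kappa^{(3j-u)/2}$, and $u\ge1$.

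(ii) Let $F(\lambda,k)$ be the objective of (1) for the LL map $\Phi(w,\lambda)+k$, where $k\in\mathbb R^d$ is an additional upper-level variable. Part (i), with $L+1$ in place of $L$, gives $\|D^2F\|\le C\gamma\kappa^{5/2}$. For $k=w-\Phi(w,\lambda)$ the fixed point is $w$, so $\nabla_1F(\lambda,k)=\bar\nabla f(w,\lambda)$. Since $\nabla_1F(\lambda,0)=\nabla f(\lambda)$, the claim follows. ∎

### 5.1 Sharpness

**Theorem 7 (Lower bounds).**

(i) *Let $d=m=1$ and $\Phi(w,\lambda)=q\tanh(w)+\lambda$. For each $j\ge1$ there is $c_j>0$ such that $\sup_\lambda|w^{(j)}(\lambda)|\ge c_j\kappa^{(3j-1)/2}$ for all large $\kappa$.*

(ii) *There is an absolute constant $c>0$ with the following property. For all large $\kappa$, there are a dimension $d$, a norm on $\mathbb R^d$ and a map satisfying Assumption C, with $m=1$ and $L=3$, for which*
$$
\|w''(\bar\lambda)\|\ge c\,\kappa^{5/2}\log\kappa .
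$$

The proof is in Appendix A.2. Both bounds transfer to $f$ by taking for $E$ a suitable linear functional of $w$ of norm one.

**Remark 8 (Role of the hypotheses).** The bound on the third derivative is needed. For $\kappa\ge2$, the map
$$
\Phi(w,\lambda)=(1-2/\kappa)w+\kappa^{-2}(1-\cos\kappa w)+\lambda
$$
is a $(1-1/\kappa)$-contraction with $|\partial_1^2\Phi|\le1$, and it has $w''(0)=\kappa^3/8$. It is also not enough to impose Assumption C(ii) at the fixed point alone: $\Phi(w,\lambda)=qw+w^2/2+\lambda$ gives $w''(0)=\kappa^3$.

## 6. Bilevel Methods without Warm-start

### 6.1 Smoothness of Unrolled Solvers

Without warm-start, the LL iterates are fixed functions of $\lambda$. Because Theorem 5 allows any norm, it applies to the whole trajectory at once.

**Corollary 9 (Unrolled solvers).** *Let $1\le j\le p$.*

(i) *Let $\Phi_1,\dots,\Phi_t$ satisfy the conditions on $\Phi$ in Assumption A, with $\|\partial_1\Phi_i\|\le q\le1$. Fix $w_0\in\mathbb R^d$, and set $w_i(\lambda)=\Phi_i(w_{i-1}(\lambda),\lambda)$ and $\kappa_t=1+q+\dots+q^{t-1}$. Then*
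$$
\|D^jw_t(\lambda)\|\le C(1+\log\kappa_t)^{j-1}\kappa_t^{(3j-1)/2}.
$$

(ii) *Let $F$ be a composition of $t$ nonexpansive $C^p$ maps of $\mathbb R^d$ whose derivatives of orders $1,\dots,p$ are bounded by $L$. Then*
$$
\|D^jF\|\le C\big(\sqrt t\,(1+\log t)\big)^{j-1}.
$$

**Proof.** (i) The trajectory is the fixed point of
$$
\Psi\big((w_1,\dots,w_t),\lambda\big)=\big(\Phi_1(w_0,\lambda),\dots,\Phi_t(w_{t-1},\lambda)\big).
$$
In the product norm, the derivatives of $\Psi$ are bounded by $L$. Also $\|\partial_1\Psi\|\le q$ and $(\partial_1\Psi)^t=0$, so $\|(I-\partial_1\Psi)^{-1}\|\le\kappa_t$. Apply Theorem 5.

(ii) Take $\Lambda=\mathbb R^d$ and $w_0=0$. Apply $t$ copies of $w\mapsto w+\lambda$, followed by the $t$ given maps, so that $w_{2t}(\lambda)=F(t\lambda)$. Use (i) with $q=1$ and with $L$ replaced by $\max\{L,2\}$, and divide by $t^j$. ∎

For comparison, the chain rule gives $O(t^{j-1})$ in (ii).

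### 6.2 Convergence Rates

In this subsection $\mathbb R^m$ is Euclidean, while the norm on $\mathbb R^d$ remains arbitrary. We count exact evaluations of $\Phi$, of $\nabla E$ and of products $\partial_i\Phi^\top v$. Stationarity is measured by
$$
\mathcal G_\alpha(\lambda)=\alpha^{-1}\big(\lambda-P_\Lambda(\lambda-\alpha\nabla f(\lambda))\big),
$$
where $P_\Lambda$ is the projection onto $\Lambda$. When $\Lambda=\mathbb R^m$, this equals $\nabla f(\lambda)$.

The deterministic version of the method BSGM of Grazzi et al. (2023) performs the following steps at $\lambda_s$.

1. Starting from a fixed $w_0$, compute $w_t$ by $t$ applications of $\Phi(\cdot,\lambda_s)$.
2. Starting from $v_0=0$, compute $v_t$ by $t$ applications of $v\mapsto\partial_1\Phi^\top v+\nabla_1E$.
3. Set $g_s=\nabla_2E+\partial_2\Phi^\top v_t$ and $\lambda_{s+1}=P_\Lambda(\lambda_s-\alpha g_s)$.

All derivatives are taken at $(w_t,\lambda_s)$.

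**Theorem 11 (Deterministic complexity).** *Let Assumptions A and B hold with $p=3$. Suppose that $\|w(\lambda)-w_0\|\le B$ on $\Lambda$ and that $\Delta=f(\lambda_0)-\inf_\Lambda f<\infty$. Let $\epsilon\in(0,1/2]$, and regard $L,B,\Delta$ as constants. For a suitable $t=O(\kappa\log(\kappa/\epsilon))$, the following hold.*

(i) *With $\alpha=1/L_f$ and $L_f$ as in Corollary 6, BSGM produces an iterate with $\|\mathcal G_\alpha(\lambda_s)\|^2\le\epsilon$ within $O(\gamma\kappa^{7/2}\epsilon^{-1}\log(\kappa/\epsilon))$ evaluations.*

(ii) *If $\Lambda=\mathbb R^m$, the method of Lemma 14(ii), applied to $f_t(\lambda)=E(w_t(\lambda),\lambda)$, produces a point with $\|\nabla f(\lambda)\|^2\le\epsilon$ within $\tilde O(\kappa^{13/4}\epsilon^{-7/8})$ evaluations.*

**Proof.** (i) We have $\|w_t-\Phi(w_t,\lambda_s)\|\le2Bq^t$. The iteration in Step 2 is a $q$-contraction in the dual norm, and its fixed point has norm at most $L\kappa$. Hence Corollary 6(ii) gives
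$$
\|g_s-\nabla f(\lambda_s)\|\le(CB\gamma\kappa^{5/2}+L^2\kappa)\,q^t .
$$
Choose $t$ so that the square of the right-hand side is at most $\epsilon/20$. By Lemma 14(i), $\lceil16L_f\Delta/\epsilon\rceil$ steps suffice, and each costs $O(t)$ evaluations.

(ii) Reverse-mode differentiation computes $\nabla f_t$ exactly with $O(t)$ evaluations. Corollary 9(i) and the argument of Corollary 6(i) bound the second and third derivatives of both $f_t$ and $f$ by
$$
L_1=C(1+\log\kappa)\kappa^{5/2}\qquad\text{and}\qquad L_2=C(1+\log\kappa)^2\kappa^4,
$$
respectively. The function $e=f_t-f$ satisfies $|e|\le LBq^t$ and has a $2L_1$-Lipschitz gradient. Therefore
$$
\|\nabla e\|^2\le4L_1(e-\inf e)\le8L_1LBq^t.
$$
Choose $t$ so that $|e|\le1/2$ and $\|\nabla e\|\le\delta:=\sqrt\epsilon/2$. Then $f_t(\lambda_0)-\inf f_t\le\Delta+1$.

Since $L_1^2/L_2=C\kappa$, the condition on $\delta$ in Lemma 14(ii) holds once $C$ is large enough. That lemma gives a point with $\|\nabla f_t\|\le\delta$ after
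$$
O(L_1^{1/2}L_2^{1/4}\delta^{-7/4})=\tilde O(\kappa^{9/4}\epsilon^{-7/8})
$$
gradients of $f_t$. At this point $\|\nabla f\|^2\le\epsilon$. Multiplying by $t$ gives the claim. ∎

## 7. Conclusions

The fixed point of a smooth contraction has curvature at most $O(\kappa^{5/2}\log\kappa)$, whatever the norm and the dimension. The reason is that $I-\partial_1\Phi$ remains well invertible in a neighborhood of the fixed point. Under that hypothesis the bound is exact, including its logarithm.

Two questions remain open. The example in Theorem 7(ii) establishes necessity of the logarithm only under Assumption C, so we do not know whether it is needed for contractions in norms other than those in Theorem 5(a)–(c). Also, our lower bounds concern derivatives, and we do not claim that the complexities in Theorem 11 are optimal.

## Appendix A. Main Proofs

### A.1 Proof of Theorem 4

Absolute values, squares and inequalities of vectors are taken entrywise. Let $M=I-A$ and $P=(|A_{ik}|)_{i,k}$. The matrix $(I-P)^{-1}=\sum_{u\ge0}P^u$ is nonnegative and has norm at most $\kappa$. Define the norm
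$$
\|x\|_\circ=\big\|(I-P)^{-1}|Mx|\big\|.
$$
Since $x=\sum_{u\ge0}A^uMx$, we have $\|x\|\le\|x\|_\circ$. Also $\|M^{-1}h\|_\circ\le\kappa\|h\|$. We claim that
$$
\|M^{-1}Q(x,x)\|_\circ\le(13/r)\,\|x\|_\circ^2 . \tag{7}
$$

Let $\|x\|_\circ\le1$ and fix a row $i$. Write $\alpha$ for the $i$-th row of $A$ and $H$ for the $i$-th component of $Q$. While estimating $H(x,x)$ we may change the signs of the input coordinates, so assume $\alpha\ge0$. Put $\delta=1-\sum_k\alpha_k$ and $\alpha(S)=\sum_{k\in S}\alpha_k$.

For $\|y\|,\|z\|\le1$, the hypothesis at $\pm rz$ gives $r|H(z,y)|\le1-\alpha\cdot y$. Taking $y=\mathbf 1-\mathbf 1_S$ yields
$$
r\,|H(z,\mathbf 1-\mathbf 1_S)|\le\delta+\alpha(S). \tag{8}
$$
A vector $v$ with entries in $\{-1,0,1\}$ equals $(\mathbf 1-\mathbf 1_{\{v=-1\}})-(\mathbf 1-\mathbf 1_{\{v=1\}})$. Hence
$$
r\,|H(z,v)|\le2\delta+\alpha(\operatorname{supp}v). \tag{9}
$$

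Let $\mu=\alpha\cdot x$ and $e=x-\mu\mathbf 1$, so that $|\mu|\le1$ and $\|e\|\le2$. Write $e=\int_0^2e^\theta\,d\theta$, where $e^\theta_k=\operatorname{sign}(e_k)$ if $|e_k|>\theta$, and $e_k^\theta=0$ otherwise. Since $H$ is symmetric, we may apply (9) to $H(e^\theta,e^{\theta'})$ with $v$ the argument of smaller support. This gives
$$
r|H(e,e)|\le\int_0^2\!\!\int_0^2\Big(2\delta+\alpha\big(\{k:|e_k|>\max(\theta,\theta')\}\big)\Big)d\theta\,d\theta'=8\delta+\sum_k\alpha_ke_k^2 .
$$
Furthermore, $H(x,x)-H(e,e)=\mu H(x+e,\mathbf 1)$. By (8) with $S=\emptyset$, this has absolute value at most $3\delta/r$. Finally, $\sum_k\alpha_ke_k^2\le\sum_k\alpha_kx_k^2-\mu^2$.

Returning to the original signs and collecting all rows, we get
$$
r|Q(x,x)|\le11(I-P)\mathbf 1+Px^2-(Ax)^2\le(I-P)(11\cdot\mathbf 1-x^2)+2|Mx|,
$$
where the last step uses $x^2-(Ax)^2\le2|Mx|$. Multiplying by the nonnegative matrix $(I-P)^{-1}$ proves (7).

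By polarization, the bilinear map $M^{-1}Q$ has norm at most $26/r$ with respect to $\|\cdot\|_\circ$. The inverse satisfies $W(0)=0$ and
$$
W(h)=M^{-1}h-\tfrac12M^{-1}Q(W(h),W(h)).
$$
Leibniz' rule and induction on $j$ now bound $D^jW(0)$ by $c_j\kappa^jr^{1-j}$ as a map into $(\mathbb R^d,\|\cdot\|_\circ)$. Since $\|\cdot\|\le\|\cdot\|_\circ$, the theorem follows. ∎

### A.2 Proof of Theorem 7

Put $\sigma=\kappa^{-1/2}$.

(i) We use the classical critical scaling of the Curie–Weiss equation. The function $\eta\mapsto w(\sigma^3\eta)/\sigma$ is the inverse of
$$
g_\kappa(\xi)=\sigma^{-3}\big(\sigma\xi-(1-\sigma^2)\tanh(\sigma\xi)\big).
$$
We have $g_\kappa(0)=0$ and $g_\kappa'\ge1$. As $\kappa\to\infty$, $g_\kappa$ converges to $g(\xi)=\xi+\xi^3/3$, locally uniformly with all derivatives. The inverses therefore converge to $g^{-1}$ in the same sense.

The function $g^{-1}$ grows like $\eta^{1/3}$, so it is not a polynomial. Hence its $j$-th derivative is nonzero at some point $\eta_j$. Thus $\sigma^{3j-1}w^{(j)}(\sigma^3\eta_j)$ has a nonzero limit, as required.

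(ii) Let $N$ be the largest integer with $12N^316^N\le\sqrt\kappa$. For large $\kappa$, $N$ is at least a constant multiple of $\log\kappa$. Put $d=2N4^N$ and $b=4^Nd$, so that $6N^2b\le\sqrt\kappa$. Equip $\mathbb R^d$ with the norm
$$
\|x\|=\max\Big\{\|x\|_1,\ 2N\max_{i<d}|x_i|\Big\},
$$
and define the quadratic map
$$
G(x)_i=b\Big(x_{i+1}-x_i-\frac N2x_i^2\Big)\quad(i<d),\qquad G(x)_d=\sum_{i=1}^dx_i .
$$

*The inverse Jacobian is bounded.* Let $\|z\|\le1$. The equation $DG(z)y=k$ reads
$$
y_{i+1}=(1+Nz_i)y_i+k_i/b\quad(i<d),\qquad\sum_iy_i=k_d .
$$
Here $|Nz_i|\le1/2$ for $i<d$, and $\sum_i|Nz_i|\le N$. Since $4^{-|u|}\le1+u\le4^{|u|}$ for $|u|\le1/2$, every product of consecutive factors $1+Nz_i$ lies in $[4^{-N},4^N]$.

Let $y^0$ be the positive solution of the homogeneous recursion with $\sum_iy^0_i=1$. Its entries are at most $4^N/d=1/(2N)$, so $\|y^0\|=1$. Let $y^1$ solve the inhomogeneous recursion with $y^1_1=0$. Then $|y^1_i|\le4^N\|k\|_1/b=\|k\|_1/d$, so $\|y^1\|\le\|k\|$. The vector
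$$
y=y^1+\Big(k_d-\sum_iy^1_i\Big)y^0
$$
solves the system and has norm at most $3\|k\|$. Thus $DG(z)$ is invertible and $\|DG(z)^{-1}\|\le3$.

*The inverse has curvature of order $N$.* Let $e_d$ be the last coordinate vector, which has norm one, and let $W$ be the local inverse of $G$. Differentiating $G(W(te_d))=te_d$ at $t=0$ gives $DW(0)e_d=\mathbf 1/d$. Differentiating again shows that $y=D^2W(0)[e_d,e_d]$ satisfies $y_{i+1}-y_i=N/d^2$ and $\sum_iy_i=0$. Since $d$ is even,
$$
\|y\|\ge\|y\|_1=\frac N{d^2}\sum_{i=1}^d\Big|i-\frac{d+1}2\Big|=\frac N4 .
$$

*Rescaling.* Take $(\bar w,\bar\lambda)=(0,0)$ and
$$
\Phi(w,\lambda)=w-3\sigma^3G(w/\sigma)+\lambda e_d .
$$
For $\|w\|\le\sigma$, the matrix $I-\partial_1\Phi=3\kappa^{-1}DG(w/\sigma)$ has an inverse of norm at most $\kappa$.

From $\|x\|_1\le\|x\|\le2N\|x\|_1$ we get $\|DG(z)\|\le8Nb$ for $\|z\|\le1$, and $\|D^2G\|\le2N^2b$. Hence, for $\|w\|\le\sigma$,
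$$
\|D\Phi\|\le2+24Nb/\kappa\le3,\qquad\|D^2\Phi\|\le6N^2b\,\sigma\le1,
$$
and all higher derivatives vanish. Since $r\le\sigma$, Assumption C holds with $L=3$.

Finally, $w(\lambda)=\sigma W(\lambda e_d/(3\sigma^3))$, so $\|w''(0)\|\ge N\kappa^{5/2}/36$. ∎

## Appendix B. Standard Lemmas

**Lemma 12 (Chain rule and polarization).**

(i) *The derivative $D^j(g\circ k)$ is a sum over the partitions of $\{1,\dots,j\}$. A partition into blocks of sizes $i_1,\dots,i_u$ contributes $D^ug[D^{i_1}k,\dots,D^{i_u}k]$, with the $j$ arguments distributed according to the blocks.*

(ii) *A symmetric $j$-linear map $T$ between real normed spaces satisfies $\|T\|\le\frac{j^j}{j!}\sup_{\|h\|\le1}\|T[h,\dots,h]\|$.*

**Lemma 13 (Discrete Hilbert transform).** *Every normed space satisfies $\beta_n(X)\le2\log n$. For inner product norms, $\beta_n(X)\le\pi$. For the $\ell^\nu$ norm with $1<\nu<\infty$, $\beta_n(X)$ is bounded by a constant depending only on $\nu$.*

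**Proof.** The triangle inequality gives
$$
\beta_n(X)\le\frac2n\sum_{i=1}^{n-1}\frac{n-i}i=2\sum_{i=2}^n\frac1i\le2\log n.
$$
The matrix with off-diagonal entries $1/(a-b)$ and zero diagonal is bounded on $\ell^\nu$ uniformly in $n$ (Riesz, 1928). On $\ell^2$ its norm is at most $\pi$, by Hilbert's inequality (see Montgomery and Vaughan, 1974). Apply these bounds in each coordinate of $X$, using an orthonormal basis in the inner product case. Then sum the $\nu$-th powers and use Jensen's inequality. ∎

**Lemma 14 (Single-level methods).** *Let $g$ have an $L_1$-Lipschitz gradient on $\Lambda$, and let $g(\lambda_0)-\inf_\Lambda g\le\Delta$.*

(i) (Grazzi et al., 2023, Corollary 13.) *Run projected gradient descent with step $\alpha=1/L_1$ and gradient errors of norm at most $\delta$. Then the gradient mapping of $g$ satisfies*
$$
\frac1S\sum_{s<S}\|\mathcal G_\alpha(\lambda_s)\|^2\le\frac{8L_1\Delta}S+10\delta^2.
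$$

(ii) (Li and Lin, 2023.) *Suppose that $\Lambda=\mathbb R^m$, that $\nabla^2g$ is $L_2$-Lipschitz, and that $\Delta,L_2\ge1$. There is an absolute constant $c>0$ such that, for $\delta\le\min\{1,cL_1^2/L_2\}$, restarted accelerated gradient descent finds a point with $\|\nabla g\|\le\delta$ using $O(\Delta L_1^{1/2}L_2^{1/4}\delta^{-7/4})$ gradients.*

## References

- Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213, 2026.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
- L. El Ghaoui, F. Gu, B. Travacca, A. Askari and A. Tsai. Implicit deep learning. *SIAM Journal on Mathematics of Data Science*, 3, 2021.
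- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.
- R. Grazzi, M. Pontil and S. Salzo. Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. *Journal of Machine Learning Research*, 24, 2023. Corrected version: arXiv:2202.03397.
- M. Huang, X. Chen, K. Ji, S. Ma and L. Lai. Efficiently escaping saddle points in bilevel optimization. *Journal of Machine Learning Research*, 26, 2025.
- U. Jang and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.
- H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *Journal of Machine Learning Research*, 24, 2023.
- H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society*, 8, 1974.
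- Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming*, 186, 2021.
- M. Riesz. Sur les fonctions conjuguées. *Mathematische Zeitschrift*, 27, 1928.
- G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.
- H. Yang, L. Luo, C. J. Li and M. I. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. arXiv:2307.00126, 2023.
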